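# Online Sampling Optimization in Resource Allocation: A Short Proof with a Horizon-Free Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Baxi et al. (2025) on online sampling optimization (OSO). In each period, OSO simulates one future, solves the resulting integer program, and commits to the decision for the current item. We prove that, in online resource allocation with i.i.d. items, $d$ resources and normalized capacity $B$, its expected reward is at least a fraction $1-4\sqrt{\log(4ed)/B}$ of the expected hindsight optimum. This implies the original theorem, for the same algorithm, and removes the time horizon from its capacity requirement. The proof consists of a symmetry observation and two elementary lemmas, and it quotes no concentration theorem.

*Key words:* online optimization, resource allocation, resolving heuristics, competitive ratio

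## 1. Introduction

Data centers, airlines and advertising platforms commit scarce capacity before future demand is known. Exact multi-stage models of these decisions are rarely solvable, so a common approach is to solve a deterministic proxy repeatedly. Baxi et al. (2025) built such a method, online sampling optimization (OSO), to place server racks. Its proxy replaces the future by a single simulated scenario.

Their main theorem concerns online resource allocation with $T$ periods, $d$ resources, and capacities at least $B$ times any single requirement. For $\varepsilon\in(0,0.001]$, it states that OSO earns a fraction $1-\varepsilon$ of the expected hindsight optimum whenever

$$
B\ \ge\ 1024\,\log\!\Big(\frac{2dT}{\varepsilon}\Big)\,\frac{\log^3(1/\varepsilon)}{\varepsilon^2}. \tag{1}
$$

Their proof (Section EC.2.2 of their paper) is the only one we know. It uses five lemmas, a Bernstein inequality for sampling without replacement, and a purpose-built concentration theorem for dependent increments. It also discards both ends of the horizon and sums three separate error terms.

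This paper shows that most of these steps can be avoided. Its contributions are the following:

- *A short, self-contained proof.* The original argument shows that the remaining capacity is likely to be large, and separately that a large capacity has high value. We instead compare the remaining capacity directly with the consumption of an independent trial solution. Independence lets a single application of Markov's inequality handle both sources of randomness.
- *A stronger guarantee.* The same proof replaces (1) by $B\ge 16\log(4ed)/\varepsilon^2$, for every $\varepsilon\in(0,1)$. It covers continuous distributions without discretization.

## 2. Literature Review

**Online resource allocation.** Near-optimal algorithms for large capacities are known under i.i.d. arrivals (Devanur et al. 2019) and under random order (Kesselheim et al. 2014, Agrawal and Devanur 2015, Gupta and Molinaro 2016). They are also known for non-identical distributions with one sample each (Ghuge et al. 2025, Faw et al. 2026). In particular, Kesselheim et al. attain the rate $1-O(\sqrt{\log d/B})$. These results concern other algorithms and do not yield a guarantee for OSO, whose past decisions enter the right-hand side of every later program.

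We borrow from two of these papers. Devanur et al. (2019) average the hindsight optimum into a static randomized rule and study such rules through exponential moments; our trial solution is a rule of this kind. Kesselheim et al. (2014) test for one spare unit of capacity, which separates feasibility from the current reward. They also sum per-period losses of inverse square-root order. We use both devices.

**Resolving heuristics.** Tracking remaining capacity against remaining time is a standard way to analyze re-optimization (Ciocan and Farias 2012, Jasin and Kumar 2012). Symmetry between the real arrival and the simulated ones underlies the analysis of the SOAR matching policy (Chen et al. 2026), as well as that of OSO.

We take the symmetry step, (EC.1) below, from Baxi et al. (2025) and reprove it. Their concentration theorem is also proved by induction on an exponential moment, as is our Lemma 1. We run the induction on remaining capacity, where it closes in one display, and we use the moment itself without first converting it to a tail bound.

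## 3. The Online Resource Allocation Problem

**Inputs.** There are $m$ supply nodes and $d$ resources, with capacity vector $b\in\mathbb R_+^d$. An item is a pair $\xi=(r,A)$ with $r\in\mathbb R^m$ and $A\in\mathbb R_+^{m\times d}$. Assigning it to node $j$ earns $r_j$ and uses $A_{jk}$ units of each resource $k$. One item arrives in each of $T$ periods, and the items are i.i.d. with distribution $\mathcal D$. Throughout, $B>0$ is any number such that

$$
b_k\ge B\,A_{jk}\qquad\text{for all } j,k \text{ and all } A \text{ in the support of }\mathcal D. \tag{2}
$$

Logarithms are natural, and vector inequalities hold coordinatewise.

**Decisions.** On arrival, each item is irrevocably assigned to one node or rejected. We encode the choice by $x\in\Delta=\{x\in\{0,1\}^m:\sum_j x_j\le1\}$. For a list of $n$ items and a capacity vector $c\ge0$, define the integer program

$$
\mathrm{IP}(\xi^1,\dots,\xi^n;c):\qquad
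\max\Big\{\sum_{i=1}^n r^i\cdot x^i\ :\ \sum_{i=1}^n (A^i)^\top x^i\le c,\ \ x^1,\dots,x^n\in\Delta\Big\}.
$$

The hindsight optimum $\mathrm{OPT}$ is the value of this program for the $T$ actual items and $c=b$.

## 4. Online Sampling Optimization (OSO)

### 4.1. The OSO Algorithm

We index periods by the number $n$ of items still to be decided, including the current one. The vector $R_n$ is the capacity remaining at the start of that period.

> **Algorithm 1** (Single-sample OSO; Baxi et al. 2025).
>
> Set $R_T=b$. For $n=T,T-1,\dots,1$:
>
> - **Observe** the current item.
> - **Sample** $n-1$ fresh independent items from $\mathcal D$.
> - **Optimize** the integer program on these $n$ items with capacity $R_n$. Call its value $\mathrm{OPT}_n$.
> - **Implement** the decision for the current item. Call its reward $g_n$ and its consumption vector $a_n$, and set $R_{n-1}=R_n-a_n$.

The total reward is $\mathrm{ALG}=\sum_{n=1}^T g_n$. Baxi et al. assume, at the start of their proof, that the solver treats items symmetrically. We make the same assumption and also allow randomization.

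**Definition 1.** Suppose a solver returns the optimal solution $(x^1,\dots,x^n)$ on the list $(\xi^1,\dots,\xi^n)$. It is *equivariant* if, for every list, capacity and permutation $\pi$, its output on $(\xi^{\pi(1)},\dots,\xi^{\pi(n)})$ is distributed as $(x^{\pi(1)},\dots,x^{\pi(n)})$.

Any exact solver becomes equivariant if its input is first shuffled uniformly at random.

### 4.2. Theoretical Results: A Horizon-Free Guarantee

The main result bounds the loss of OSO in terms of $d$ and $B$ alone.

**Theorem 1.** *Under (2), single-sample OSO with an equivariant solver satisfies*

$$
\mathbb E[\mathrm{ALG}]\ \ge\ \Big(1-4\sqrt{\frac{\log(4ed)}{B}}\Big)\,\mathbb E[\mathrm{OPT}].
$$

**Corollary 1** (Baxi et al. 2025, Theorem 1). *In the same setting, if $\varepsilon\in(0,0.001]$ and (1) holds, then $\mathbb E[\mathrm{ALG}]\ge(1-\varepsilon)\,\mathbb E[\mathrm{OPT}]$.*

The proof, in EC.1, starts from symmetry: on average, the current item receives a share $1/n$ of the value and of the consumption of the computed solution. It then (i) bounds the generating function of the remaining capacity (Lemma 1), and (ii) builds a good feasible solution from $n$ independent copies of OSO's own first decision (Lemma 2). Summing over $n$ gives the theorem.

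**Discussion.** Equivariance appears in the proof of Baxi et al. but not in the displayed statement of their theorem. The next proposition, proved in EC.2, shows that the statement is false without a condition on tie-breaking. It is not used in the proof of Theorem 1.

**Proposition 1.** *Let $q\in(0,1)$. There are instances with $m=d=1$ and $T=B^2$, and an exact solver, for which $\limsup_{B\to\infty}\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OPT}]\le q$.*

These instances satisfy (1) for any fixed $\varepsilon$ once $B$ is large.

## 5. Conclusion

The guarantee for single-sample OSO follows from symmetry, one induction, and a comparison with an independent trial solution. The resulting capacity requirement does not grow with the horizon. The argument relies on the current item and the sampled items playing identical roles. It therefore does not cover OSO with several sample paths or with a regularizer, which remain natural cases to study.

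---

# Electronic Companion

## EC.1. Proof of Theorem 1

### EC.1.1. Preliminaries

By (2), we may rescale each resource so that $b_k=B$ and $A_{jk}\in[0,1]$. (If $b_k=0$, no item uses resource $k$, and we simply set $b_k=B$.) Write

$$
p=\frac BT,\qquad v=\frac{\mathbb E[\mathrm{OPT}]}{T},\qquad L=\log(4ed).
$$

Given $R_n$, the $n$ items in the program are i.i.d. By equivariance, the $n$ item–decision pairs therefore have the same conditional distribution. Their consumptions sum to at most $R_n$, and their rewards sum to $\mathrm{OPT}_n$. Hence

$$
\mathbb E[a_n\mid R_n]\le \frac{R_n}{n},\qquad \mathbb E[g_n]=\frac{\mathbb E[\mathrm{OPT}_n]}{n}. \tag{EC.1}
$$

Since $\mathrm{OPT}_T$ is distributed as $\mathrm{OPT}$, the first decision satisfies

$$
\mathbb E[a_{T,k}]\le p\ \text{ for every }k,\qquad \mathbb E[g_T]=v. \tag{EC.2}
$$

Every $g_n$ is nonnegative, because an optimal solution makes no assignment with negative reward. In particular, $v=\infty$ gives $\mathbb E[\mathrm{ALG}]=\infty$, so we may assume $v<\infty$.

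Finally, for $u\in[0,1)$ and $z=1-u$, convexity of $a\mapsto z^{-a}$ gives

$$
z^{-a}\le 1+\frac uz\,a\qquad\text{for all } a\in[0,1]. \tag{EC.3}
$$

### EC.1.2. Lemma 1: Remaining capacity keeps pace with remaining time

The right-hand side below is the generating function, at $1-u$, of a Poisson variable with mean $pn$.

**Lemma 1.** *For every resource $k$, every $n\in\{1,\dots,T\}$ and every $u\in[0,1)$,*

$$
\mathbb E\big[(1-u)^{R_{n,k}+1}\big]\le e^{-upn}.
$$

*Proof.* We use downward induction on $n$, for all $u$ at once. For $n=T$, we have $(1-u)^{B+1}\le e^{-uB}=e^{-upT}$.

Suppose the claim holds for some $n\ge2$. Put $z=1-u$ and $Y=R_{n,k}+1\ge1$. Then

$$
\mathbb E\big[z^{R_{n-1,k}+1}\,\big|\,R_n\big]
= z^{Y}\,\mathbb E\big[z^{-a_{n,k}}\,\big|\,R_n\big]
\le z^Y\Big(1+\frac{uY}{zn}\Big)
\le z^Y\Big(1+\frac{u}{zn}\Big)^{Y}
=\Big(1-\frac{n-1}{n}\,u\Big)^{Y}.
$$

The first inequality uses (EC.3) and (EC.1). The second is Bernoulli's inequality, which applies because $Y\ge1$. Take expectations and apply the induction hypothesis with $u(n-1)/n$ in place of $u$. This gives the bound $e^{-up(n-1)}$. $\square$

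### EC.1.3. Lemma 2: Each period earns nearly its share of the optimum

**Lemma 2.** *For every $n\in\{1,\dots,T\}$,*

$$
\mathbb E[g_n]\ge\Big(1-2\sqrt{\frac{L}{pn}}\Big)\,v .
$$

*Proof.* Let $u=\sqrt{L/(pn)}$. Since $g_n\ge0$, we may assume $u<1/2$. Put $z=1-u$ and $\theta=up/z$.

*A feasible solution.* Take $n$ independent copies $(\hat\xi^i,\hat x^i)$ of the item and decision of OSO's first period, independent also of $R_n$. Let $\hat g_i$ and $\hat a_i$ be their rewards and consumptions, and let $W_i=\sum_{h<i}\hat a_h$. Call index $i$ *blocked* if $W_{i,k}+1>R_{n,k}$ for some $k$.

Reject the blocked items and use the decision $\hat x^i$ for each of the others. This is feasible for $\mathrm{IP}(\hat\xi^1,\dots,\hat\xi^n;R_n)$. Indeed, if $i$ is the last unblocked index, the total consumption is at most $W_i+\hat a_i\le R_n$, and if there is no such index it is zero.

The items $\hat\xi^i$ are i.i.d. from $\mathcal D$ and independent of $R_n$, so the value of this program is distributed as $\mathrm{OPT}_n$. Whether $i$ is blocked depends only on $R_n$ and the earlier copies, so it is independent of $\hat g_i$. Therefore, by (EC.1) and (EC.2),

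$$
n\,\mathbb E[g_n]=\mathbb E[\mathrm{OPT}_n]\ \ge\ v\Big(n-\sum_{i=1}^n\mathbb P(i\text{ is blocked})\Big). \tag{EC.4}
$$

*Few indices are blocked.* By (EC.3) and (EC.2), we have $\mathbb E[z^{-\hat a_{h,k}}]\le1+\theta\le e^\theta$. If $i$ is blocked, then $z^{R_{n,k}-1-W_{i,k}}>1$ for some $k$. Markov's inequality, independence, Lemma 1 and $z^{-2}\le4$ now give

$$
\mathbb P(i\text{ is blocked})
\le\sum_{k=1}^d z^{-2}\,\mathbb E\big[z^{R_{n,k}+1}\big]\,\mathbb E\big[z^{-W_{i,k}}\big]
\le 4d\,e^{-upn+\theta(i-1)}
=e^{\theta(i-1-s_0)},
$$

where $s_0=zn-\log(4d)/\theta\le n$. Probabilities are also at most one, and $s\mapsto\min\{1,e^{\theta(s-s_0)}\}$ is nondecreasing. Hence

$$
\sum_{i=1}^n\mathbb P(i\text{ is blocked})
\le\int_{-\infty}^{n}\min\{1,e^{\theta(s-s_0)}\}\,ds
= n-s_0+\frac1\theta
= un+\frac L\theta
\le 2un.
$$

The last step uses $\theta\ge up$ and $L=u^2pn$. Substituting in (EC.4) gives $\mathbb E[g_n]\ge(1-2u)v$. $\square$

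### EC.1.4. Proof of Theorem 1 and Corollary 1

Sum Lemma 2 over $n$ and use $\sum_{n=1}^T n^{-1/2}\le2\sqrt T$:

$$
\mathbb E[\mathrm{ALG}]\ \ge\ \Big(T-4\sqrt{\frac{LT}{p}}\Big)v\ =\ \Big(1-4\sqrt{\frac LB}\Big)\mathbb E[\mathrm{OPT}].
$$

This proves Theorem 1.

For Corollary 1, the condition $\varepsilon\le0.001$ gives $2dT/\varepsilon\ge4ed$ and $\log^3(1/\varepsilon)\ge1$. Thus (1) implies $B\ge16L/\varepsilon^2$, that is, $4\sqrt{L/B}\le\varepsilon$. $\square$

## EC.2. Proof of Proposition 1

Take one supply node and one resource with integer capacity $B$, and let $T=B^2$. Every item uses one unit. Its reward is $1$ with probability $q$ and $0$ otherwise. Then $\mathrm{OPT}=\min\{B,N\}$ with $N\sim\mathrm{Binomial}(B^2,q)$, so $\mathbb E[\mathrm{OPT}]/B\to1$ by the law of large numbers.

In period $n$, let $H$ be the number of sampled items with reward $1$. The solver acts as follows.

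- If $H<R_n$, it accepts those $H$ items and the current item. This is feasible because $R_n$ is an integer, and optimal because it collects every available reward.
- If $H\ge R_n$, it accepts $R_n$ of those items and nothing else. This is optimal because no feasible solution earns more than $R_n$.

The decision on the current item depends only on $(H,R_n)$, which is independent of that item's reward. At most $B$ items are accepted over the horizon, so $\mathbb E[\mathrm{ALG}]\le qB$. $\square$
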